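# A one-identity proof of the quaternion determinant formula for non-Hermitean symplectic random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzieper's quaternion determinant formula for eigenvalue correlations in non-Hermitean ensembles of symplectic symmetry is derived by integrating the Lagrange interpolation identity, which yields the defining recursion of a pfaffian. The proof holds at every finite matrix size and for every weight whose normalisation integral is absolutely convergent and nonzero.

## 1. Introduction

Random matrices with independent Gaussian quaternion entries go back to Ginibre (1965). The spectrum of such an $N\times N$ matrix consists of $N$ conjugate pairs $(z_\ell,\bar z_\ell)$ with joint density

$$
P_N(z_1,\dots,z_N)=\frac1{A_N}\prod_{k<\ell}|z_k-z_\ell|^2|z_k-\bar z_\ell|^2\prod_{\ell=1}^N|z_\ell-\bar z_\ell|^2\,w^2(z_\ell,\bar z_\ell). \tag{1}
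$$

Ginibre's weight is $w^2=e^{-z\bar z}$. We let $w$ be any measurable function for which the normalisation integral $A_N$ is absolutely convergent and nonzero. The quantities to be found are the correlation functions

$$
R_n(z_1,\dots,z_n)=\frac{N!}{(N-n)!}\int d^2z_{n+1}\cdots d^2z_N\,P_N(z_1,\dots,z_N),\qquad 1\le n\le N, \tag{2}
$$

where $d^2z$ is the area element.

Mehta (1991) treats Ginibre's weight. Kanzieper (2002) showed that, for a general weight, $R_n$ is a quaternion determinant built from one scalar function, the prekernel. Much of the later theory starts from this theorem (see Byun and Forrester, 2025). His proof has three stages. The integration formula of de Bruijn (1955) turns a generating functional into a pfaffian. The square of this pfaffian is converted into a Fredholm determinant. Finally, the square root is expanded by a theorem of Tracy and Widom (1998).

A more direct route is due to Rains (2000, Theorem 1.1 and Corollary 1.3), whose general result covers Eq. (1). Following Dyson (1970) and Mehta, he first writes the full density as a pfaffian, using $\operatorname{Pf}(BXB^T)=\det B\operatorname{Pf}X$. He then removes one variable at a time. Each step expands the pfaffian along two rows, evaluates trace and convolution integrals of the kernel, and reassembles the terms into a smaller pfaffian.

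Other methods are available too. Akemann and Basile (2007) expand the density in a skew-orthogonal basis and classify the permutations that survive integration. Kieburg and Guhr (2010) extend de Bruijn's formula and reduce the resulting block pfaffian. For real matrices, Sommers (2007) and Sommers and Wieczorek (2008) pass to a Gaussian Grassmann integral and invoke Wick's theorem; this method applies to Eq. (1) as well.

The proof given here needs no generating functional, special basis, integration theorem or value of $A_N$. All it uses about pfaffians is their definition. We expand one vanishing determinant along a row and integrate over some of its variables. The result is a linear equation whose solution is the pfaffian recursion.

The ingredients have precedents. Symmetrising under an integral to produce a vanishing determinant is the classical way to prove Heine's formula. Eynard (2001) and Kanzieper (2002, Section 4.1) use it to verify skew-orthogonality, and Akemann, Kieburg and Phillips (2010) symmetrise in the same way to compute Cauchy transforms. Treating $z$ and $\bar z$ as independent arguments is implicit in Akemann and Basile (2007). For unitary ensembles, Rosengren (2006) identifies multiple integrals by their reproducing property. In Grassmann language, our Eq. (13) corresponds to the integration by parts behind Wick's theorem. The step we have not found in the literature is to leave $2n-1$ variables unintegrated in Heine's argument, so that it proves the whole correlation formula by itself.

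Section 2 states the theorem and Section 3 proves it. Section 4 reads off the skew-orthogonal polynomials from the case $n=1$, and Section 5 concludes. The Gaussian large-$N$ limits, which Kanzieper obtains as applications of the theorem, are not revisited.

## 2. Correlation function at $\beta=4$

Let $V$ be the space of polynomials of degree less than $2N$. Put

$$
\omega(z)=(\bar z-z)\,w^2(z,\bar z),\qquad d\alpha(z)=\omega(z)\,d^2z,
$$

and equip $V$ with the skew product

$$
\langle f,g\rangle_S=\int d\alpha(z)\,[f(z)g(\bar z)-f(\bar z)g(z)]. \tag{3}
$$

For any basis $p_0,\dots,p_{2N-1}$ of $V$, define the prekernel

$$
\kappa_N(z,z')=\sum_{k,\ell=0}^{2N-1}p_k(z)\,(M^{-1})_{k\ell}\,p_\ell(z'),\qquad M_{k\ell}=\langle p_k,p_\ell\rangle_S, \tag{4}
$$

and the matrix kernel

$$
K_N(z,z')=s(z)s(z')\begin{pmatrix}\kappa_N(\bar z,z')&-\kappa_N(\bar z,\bar z')\\ \kappa_N(z,z')&-\kappa_N(z,\bar z')\end{pmatrix}. \tag{5}
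$$

Here $s(z)=(\bar z-z)^{1/2}w(z,\bar z)$, with one value of the root fixed for each $z$.

**Theorem** (Kanzieper, 2002). *Suppose that the integral $A_N$ is absolutely convergent and nonzero. Then $M$ exists and is invertible, and for $1\le n\le N$*

$$
R_n(z_1,\dots,z_n)=\operatorname{Pf}\big[\kappa_N(u_i,u_j)\big]_{i,j=1}^{2n}\prod_{\ell=1}^n\omega(z_\ell)
=Q\!\det\big[K_N(z_k,z_\ell)\big]_{k,\ell=1}^n, \tag{6}
$$

*where $(u_1,\dots,u_{2n})=(\bar z_1,z_1,\dots,\bar z_n,z_n)$.*

The invertibility of $M$, a proviso in the original statement, will come out of the proof.

The pfaffian of an antisymmetric $2n\times2n$ matrix $X$ is the usual signed sum over pairings of $\{1,\dots,2n\}$. Sorting the pairings by the partner of $1$ puts this definition in recursive form:

$$
\operatorname{Pf}X=\sum_{j=2}^{2n}(-1)^jX_{1j}\operatorname{Pf}X^{(1j)},\qquad \operatorname{Pf}\varnothing=1, \tag{7}
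$$

where $X^{(1j)}$ lacks rows and columns $1$ and $j$. The quaternion determinant (Dyson, 1970) of a self-dual array of $2\times2$ blocks is

$$
Q\!\det[K_{k\ell}]=\sum_{\sigma\in S_n}\operatorname{sgn}\sigma\prod_{(k_1\cdots k_m)}\tfrac12\operatorname{tr}\big(K_{k_1k_2}K_{k_2k_3}\cdots K_{k_mk_1}\big), \tag{8}
$$

the product running over the cycles of $\sigma$.

The substance of the theorem is the first equality in Eq. (6). The second is Dyson's change of notation.

## 3. Derivation

### 3.1. The recursion

Let $\Delta(u_1,\dots,u_{2N})=\det[u_j^{k-1}]=\prod_{i<j}(u_j-u_i)$. Multiplying out the factors shows that

$$
P_N=A_N^{-1}\,\Delta(\bar z_1,z_1,\dots,\bar z_N,z_N)\prod_{\ell=1}^N\omega(z_\ell).
$$

For independent variables $u_1,\dots,u_{2n}$, set

$$
F_n(u_1,\dots,u_{2n})=\frac{N!}{(N-n)!\,A_N}\int\prod_{\ell=n+1}^N d\alpha(z_\ell)\;\Delta(u_1,\dots,u_{2n},\bar z_{n+1},z_{n+1},\dots,\bar z_N,z_N). \tag{9}
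$$

This function belongs to $V$ in each argument, and by Eq. (2)

$$
F_0=1,\qquad R_n=F_n(\bar z_1,z_1,\dots,\bar z_n,z_n)\prod_{\ell=1}^n\omega(z_\ell). \tag{10}
$$

We shall show that $F_n$ obeys the recursion (7).

For $f\in V$ and any $2N+1$ points $u_2,\dots,u_{2N+2}$, Lagrange's interpolation identity reads

$$
\sum_{j=2}^{2N+2}(-1)^jf(u_j)\,\Delta(u_2,\dots,\widehat{u_j},\dots,u_{2N+2})=0, \tag{11}
$$

where the hat marks an omitted argument. Indeed, the sum is the first-row expansion of the determinant with rows $f(u_j),1,u_j,\dots,u_j^{2N-1}$, whose first row is a combination of the others.

Fix $1\le n\le N$. Leave $u_2,\dots,u_{2n}$ free and put $(u_{2\ell+1},u_{2\ell+2})=(\bar z_\ell,z_\ell)$ for $n\le\ell\le N$. Multiply Eq. (11) by $N!/[(N-n+1)!\,A_N]$ and integrate against $d\alpha(z_n)\cdots d\alpha(z_N)$. There are two kinds of terms.

(i) By Eq. (9), a term with $j\le 2n$ gives $(-1)^jf(u_j)F_{n-1}(u_2,\dots,\widehat{u_j},\dots,u_{2n})$.

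(ii) Take together the two terms that omit $\bar z_\ell$ or $z_\ell$. Moving the surviving member of the pair to the front of $\Delta$ takes $2\ell-1$ transpositions, so their sum is

$$
-\big[f(z_\ell)\,\Delta(\bar z_\ell,u_2,\dots,u_{2n},*)-f(\bar z_\ell)\,\Delta(z_\ell,u_2,\dots,u_{2n},*)\big], \tag{12}
$$

where $*$ stands for the other $N-n$ pairs. By Eqs. (9) and (3), this contributes $-\langle f,F_n(\,\cdot\,,u_2,\dots,u_{2n})\rangle_S/(N-n+1)$. There are $N-n+1$ values of $\ell$, so the denominator cancels.

Adding (i) and (ii), we obtain

$$
\boxed{\;\big\langle f,F_n(\,\cdot\,,u_2,\dots,u_{2n})\big\rangle_S=\sum_{j=2}^{2n}(-1)^jf(u_j)\,F_{n-1}(u_2,\dots,\widehat{u_j},\dots,u_{2n}).\;} \tag{13}
$$

At $n=1$ this says

$$
\langle f,F_1(\,\cdot\,,v)\rangle_S=f(v). \tag{14}
$$

Hence no nonzero $f\in V$ is skew-orthogonal to all of $V$, which means that $M$ is invertible.

Now write $F_n=\sum_k c_k\,p_k(u_1)$, with coefficients depending on $u_2,\dots,u_{2n}$. For $f=p_\ell$, the left side of Eq. (13) is $(Mc)_\ell$. Solving for $c$ and using Eq. (4) gives

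$$
F_n(u_1,\dots,u_{2n})=\sum_{j=2}^{2n}(-1)^j\kappa_N(u_1,u_j)\,F_{n-1}(u_2,\dots,\widehat{u_j},\dots,u_{2n}). \tag{15}
$$

The prekernel is antisymmetric because $M$ is, so Eq. (15) is the recursion (7). As $F_0=1$, it follows that $F_n=\operatorname{Pf}[\kappa_N(u_i,u_j)]$. By Eq. (10), this is the first equality in Eq. (6).

### 3.2. Two routine points

Any derivation of Eq. (6) needs the integrals to converge and the two notations to agree. We check both, so that nothing rests on a citation.

*Convergence.* Consider the integrands of Eqs. (3), (9) and (12). In each integrated pair $(\bar z,z)$ they are antisymmetric polynomials of degree less than $2N$ in either variable. They are therefore bounded by a constant times a product of factors $|z-\bar z|(1+|z|)^{4N-4}$. All the integrations above are thus absolutely convergent if

$$
\int d^2z\,|z-\bar z|^2\,|w^2(z,\bar z)|\,(1+|z|)^{4N-4}<\infty. \tag{16}
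$$

For $N=1$ this is the hypothesis on $A_N$. For $N>1$, apply Fubini's theorem to $A_N$. For a set of $(z_2,\dots,z_N)$ of positive measure, the product $\prod_{\ell\ge2}|z-z_\ell|^2|z-\bar z_\ell|^2$ is integrable against $|z-\bar z|^2|w^2|\,d^2z$. Choose two such products with no common zero. Their sum is at least a positive multiple of $(1+|z|)^{4N-4}$, which gives Eq. (16).

*Quaternion notation.* With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, Eq. (5) gives

$$
K_N(z,z')J=s(z)s(z')\begin{pmatrix}\kappa_N(\bar z,\bar z')&\kappa_N(\bar z,z')\\ \kappa_N(z,\bar z')&\kappa_N(z,z')\end{pmatrix}.
$$

The matrix $X=[K_N(z_k,z_\ell)J]$ is therefore antisymmetric; equivalently, $[K_N(z_k,z_\ell)]$ is self-dual. Every term of $\operatorname{Pf}X$ contains each $s(z_\ell)$ twice, and $s^2=\omega$. So $\operatorname{Pf}X$ is the middle member of Eq. (6).

Dyson's identity $Q\!\det[K_N(z_k,z_\ell)]=\operatorname{Pf}X$ is seen by writing out the traces in Eq. (8):

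$$
Q\!\det[K_N(z_k,z_\ell)]=\sum_{\sigma}\sum_{a,b}2^{-c(\sigma)}\operatorname{sgn}\sigma\prod_{k=1}^n\operatorname{sgn}(b_k-a_k)\,X_{a_k,\,b_{\sigma(k)}}.
$$

Here $c(\sigma)$ counts cycles, and $(a_k,b_k)$ runs over the two orderings of $\{2k-1,2k\}$. The total sign is that of the permutation $(a_1,b_{\sigma(1)},\dots,a_n,b_{\sigma(n)})$. Each summand is thus $2^{-c(\sigma)}$ times the term of $\operatorname{Pf}X$ with pairs $\{a_k,b_{\sigma(k)}\}$.

Conversely, a given pairing, superposed on the pairs $\{2k-1,2k\}$, forms some number $c$ of closed loops. Each loop can be labelled alternately by $a$ and $b$ in two ways, and each labelling determines a $\sigma$ with $c$ cycles. The pairing therefore occurs $2^c$ times with weight $2^{-c}$. The theorem is proved. $\square$

## 4. Skew-orthogonal polynomials

Applications of the theorem usually employ a basis in which $M$ is block diagonal. Kanzieper's integral formulas for this basis follow from Eq. (14) by comparing two coefficients.

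In this section let $w^2\ge0$. Then $0<A_m<\infty$ for all $m\le N$, with $A_0=1$. For $0\le m<N$, let $E_m$ denote the average over $P_m$, and put

$$
D(z)=\prod_{\ell=1}^m(z-z_\ell)(z-\bar z_\ell),\qquad T=\sum_{\ell=1}^m(z_\ell+\bar z_\ell).
$$

Define monic polynomials and positive constants by

$$
q_{2m}(z)=E_m[D(z)],\qquad q_{2m+1}(z)=E_m[(z+T)D(z)],\qquad r_m=\frac{A_{m+1}}{(m+1)A_m}. \tag{17}
$$

At matrix size $m+1$ we have $\kappa_{m+1}=F_1$, and Eq. (9) gives

$$
r_m\,\kappa_{m+1}(u,v)=(v-u)\,E_m[D(u)D(v)]=q_{2m}(u)\,v^{2m+1}-q_{2m+1}(u)\,v^{2m}+\cdots, \tag{18}
$$

where the dots denote lower powers of $v$. The first equality is known from Akemann and Basile (2007). The reproducing property (14) of the prekernel is recorded by Akemann, Ebke and Parra (2022, Lemma 2.6), who deduce it from skew-orthogonality. We go the other way.

Insert Eq. (18) into Eq. (14) with $f(z)=\sum_{k\le 2m+1}f_kz^k$. The two highest powers of $v$ give

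$$
\langle f,q_{2m}\rangle_S=r_mf_{2m+1},\qquad \langle f,q_{2m+1}\rangle_S=-r_mf_{2m}.
$$

So $q_{2m}$ and $q_{2m+1}$ are skew-orthogonal to every polynomial of degree below $2m$, and $\langle q_{2m+1},q_{2m}\rangle_S=r_m$. In this basis $M$ consists of diagonal blocks $-r_mJ$, and Eq. (4) becomes

$$
\kappa_N(z,z')=\sum_{m=0}^{N-1}\frac{q_{2m}(z)\,q_{2m+1}(z')-q_{2m+1}(z)\,q_{2m}(z')}{r_m}. \tag{19}
$$

Two details differ from the preprint of Kanzieper (2002). There, the sum (19) carries the opposite sign, which goes with the ordering $(z_\ell,\bar z_\ell)$ in the pfaffian; the sign above is the one required by Eqs. (4) and (5). The factor $m+1$ in $r_m$ is also missing there. Neither point affects the theorem.

## 5. Conclusions

For any weight with an absolutely convergent, nonzero normalisation, the quaternion determinant formula reduces to the single identity (13), which is Lagrange interpolation integrated over conjugate pairs. At $n=1$ it shows that the skew product is nondegenerate and, for nonnegative weights, supplies the skew-orthogonal polynomials. At general $n$ it is the row expansion of the pfaffian. Since the induction runs upwards from $F_0=1$, the normalisation constant never has to be evaluated.
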